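# On the pairwise-ratio model for approximate Monetary Unit Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inclusion probabilities cannot be proportional to book values, one may fit their pairwise ratios to those of the book values by least squares. Carrizosa (2012) considered this model and set it aside as multimodal. In this note we determine how multimodal and how hard it is. A population with $N$ units and two distinct book values can have $2^{N-1}-2$ strict local minima. This is best possible, up to a factor polynomial in $N$ and in the logarithm of the spread of the book values, among families of local minima separated by a fixed relative distance. With prior upper bounds on the probabilities the model is NP-hard, and with lower bounds on overlapping groups of units it is NP-hard to approximate within any constant factor. Without prior constraints, however, it can be solved globally to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

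*Keywords:* Global optimization; Monetary Unit Sampling; Pairwise comparisons; Computational complexity

## 1. Monetary Unit Sampling with pairwise ratios

Suppose that an auditor must select $n$ out of $N>n$ units, with book values $X_1,\dots,X_N>0$. Monetary Unit Sampling (MUS) asks for inclusion probabilities $\pi_i$ proportional to $X_i$. No such probabilities exist when some $X_i$ exceeds $\frac1n\sum_jX_j$.

For this case, Carrizosa [3] minimizes the variance of the ratios $\pi_i/X_i$, in linear time after sorting. He also mentions the alternative

$$
\min\ F(\pi)=\sum_{i,j=1}^N\Big(\frac{X_i}{X_j}-\frac{\pi_i}{\pi_j}\Big)^2
\quad\text{s.t.}\quad \sum_{i=1}^N\pi_i=n,\quad 0<\pi_i\le1. \tag{1}
$$

He remarks, without giving an example, that (1) is multimodal and calls for global optimization methods too slow for auditing practice. He then asks for low-complexity algorithms for models with other objectives or with prior constraints on $\pi$. We study how far this program can be carried for (1).

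The objective comes from the least squares method for a pairwise comparison matrix $(a_{ij})$ [5]. That method can have several local and global optima, see [2,9] and, recently, [13]. Global optimization procedures are given in [2,4,7], and conditions for convexity in [7]. In those works the multiple optima arise from inconsistent matrices. In (1) the matrix $a_{ij}=X_i/X_j$ is consistent, and only the bounds $\pi_i\le1$ prevent a perfect fit. We know of no earlier count of local minima, nor of any complexity result, for this problem.

Table 1 illustrates what can happen. The variance model treats the four small units alike. Model (1) prefers to give up some of them, assigning them very large probabilities so that the others can be fitted.

**Table 1.** Leading terms as $M\to\infty$, for $X=(M,1,1,1,1)$ and $n=3$.

| Solution | $\pi$ | Copies under permutation | $F/M^2$ |
|---|---|---|---|
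| Minimum variance [3] | $(1,\frac12,\frac12,\frac12,\frac12)$ | 1 | $4$ |
| Local minimum of (1) | $(1,\frac23,\frac23,\frac23,\frac7{3M})$ | 4 | $25/7$ |
| Local minimum of (1) | $(1,1,1,\frac3M,\frac3M)$ | 6 | $10/3$ |

In Section 2 we show that nearly every choice of the units to be given up can yield a strict local minimum. We also show that no population has substantially more well-separated local minima. In Section 3 we prove that this choice becomes NP-hard under prior constraints, whereas (1) itself can be solved to any accuracy in polynomial time.

Throughout, we write $\rho=\max_iX_i/\min_iX_i$. Expanding the squares gives

$$
F(\pi)=\sum_{i,j}\frac{X_i^2}{X_j^2}+AB-2CD, \tag{2}
$$

$$
A=\sum_i\pi_i^2,\qquad B=\sum_i\frac1{\pi_i^2},\qquad C=\sum_iX_i\pi_i,\qquad D=\sum_i\frac1{X_i\pi_i}.
$$

With $A,B,C,D$ frozen at their values at $\pi$, put

$$
g_i(u)=Bu-DX_i+\frac{C}{X_iu^2}-\frac{A}{u^3}.
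$$

Then $\partial F/\partial\pi_i=2g_i(\pi_i)$, and for every direction $d$,

$$
\tfrac12d^\top\nabla^2F\,d=\sum_ig_i'(\pi_i)d_i^2+(\nabla A\cdot d)(\nabla B\cdot d)-2(\nabla C\cdot d)(\nabla D\cdot d). \tag{3}
$$

The constraints are linear, so every local minimum satisfies the Karush–Kuhn–Tucker (KKT) conditions: for some $\lambda$,

$$
g_i(\pi_i)=\lambda\ \text{ if }\pi_i<1,\qquad g_i(\pi_i)\le\lambda\ \text{ if }\pi_i=1. \tag{4}
$$

Direct substitution shows that

$$
\sum_i\pi_ig_i(\pi_i)=0, \tag{5}
$$

and hence $\lambda\ge0$ in (4).

## 2. Local minima

Consider a population with $s$ *large* units of book value $M$ and $N-s$ *small* units of book value $1$, where $1\le s<n$. Write $r=n-s$.

**Proposition 1.** *Let $S$ be a set of $K\ge r$ small units, and let $L=N-s-K\ge1$. Suppose that*

$$
M\ge\frac{6n^2N^3}{sLr^3}. \tag{6}
$$

*Then (1) has a strict local minimum in which the large units have probability $1$, the units of $S$ have a common probability $p\ge r/N$, and the other small units have a common probability $q\le r/(4N)$.*

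**Proof.** For $0<q\le r/(4N)$, set $p=(r-Lq)/K$ and consider the vector described in the statement. The small units have mean probability $r/(N-s)>q$, so $p>r/N\ge4q$. Since $K\ge r$, we have $p<1$, and the vector is feasible.

Along this curve $C=sM+r$ is constant, $A\le n$, and $Bq^2\le N$. By (6),

$$
C>sM\ge\frac{6n^2N^3}{Lr^3}\ge\frac{6nN}{r}\ge6N. \tag{7}
$$

In particular $Mp>1$.

We first find a KKT point on the curve. As $dA/dq=2L(q-p)<0$, the quantity $Cq/A$ increases with $q$. It tends to $0$ with $q$, and it exceeds $3/2$ at $q=r/(4N)$. Let $q_1<q_2$ be the points at which it equals $1$ and $4/3$.

Let $g$ be the function $g_i$ shared by the small units, and let $\psi(u)=C/u^2-A/u^3$. Then

$$
\Delta(q):=g(q)-g(p)=\psi(q)-\psi(p)-B(p-q).
$$

At $q_1$ we have $\psi(q)=0<\psi(p)$, so $\Delta(q_1)<0$. At $q_2$ we have $\psi(q)=C/(4q^2)$, so

$$
q^2\Delta(q)>\frac C4-\frac{Cq^2}{p^2}-Bq^2\ge\frac C4-\frac C{16}-\frac C6>0.
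$$

Fix $q\in(q_1,q_2)$ with $\Delta(q)=0$, and put $\lambda=g(p)=g(q)$. Then

$$
\lambda=\psi(p)+Bp-D=\psi(p)+s\Big(p-\frac1M\Big)+\frac{L(p-q)}{q^2}>0.
$$

By (5), each large unit has $g_i(1)=-r\lambda/s<\lambda$. Thus (4) holds with strict complementarity.

It remains to show that (3) is positive for every $d\ne0$ that vanishes on the large units and has $\sum_id_i=0$. Put $e=\sum_{i\in S}d_i$. Then

$$
\nabla C\cdot d=0,\qquad \nabla A\cdot d=2(p-q)e,\qquad \nabla B\cdot d=2(q^{-3}-p^{-3})e,
$$

so the last two terms of (3) have a nonnegative sum. Since $Cq<4A/3$,

$$
g'(q)=B+\frac{3A-2Cq}{q^4}>0.
$$

Finally, $q<4n/(3C)$ and (7) give

$$
g'(p)>\frac L{q^2}-\frac{2C}{p^3}>\frac{9LC^2}{16n^2}-\frac{2CN^3}{r^3}>0.
$$

Hence the second-order sufficient conditions hold. □

If $M\to\infty$ with the other data fixed, then $q=O(1/M)$, and $\Delta(q)=0$ gives $Cq-A=O(1/M)$. This yields the last two rows of Table 1.

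**Proposition 2.** *The following hold.*

1. *Let $X=(M,1,\dots,1)$ with $M\ge24N^3$, and let $2\le n<N$. Then (1) has at least $\sum_{K=n-1}^{N-2}\binom{N-1}{K}$ strict local minima. This number is $2^{N-1}-2$ for $n=2$, and at least $2^{N-2}-1$ for $n\le(N+1)/2$.*
2. *Fix $0<\gamma<1/3$ and $M\ge72/\gamma^2$. For all large $N$, some instance with book values in $\{1,M\}$ has at least $2^{(1-\gamma)N}/(2N)$ strict local minima.*
3. *Let $n\ge2$, $N=2n-1$, $X=(M,1,\dots,1)$ and $0<\varepsilon<1/2$. For all large $M$, every global minimum gives probability above $1-\varepsilon$ to half of the small units and below $\varepsilon$ to the other half. In particular, there are at least $\binom{N-1}{n-1}$ global minima.*

**Proof.** Different sets $S$ in Proposition 1 give different vectors. Part 1 follows by taking $s=1$, since $n^2/(n-1)^3\le4$.

For Part 2, take $s=r=\lceil\gamma N\rceil$ and $K=\lfloor(N-s)/2\rfloor$. For large $N$ we have $K\ge r$ and $L\ge N/3$, so the right-hand side of (6) is at most $72/\gamma^2$. The number of sets $S$ is $\binom{N-s}{K}\ge2^{N-s}/N$.

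For Part 3, let $r=n-1$. Take any sequence $M\to\infty$ with global minima converging to a vector $\bar\pi$. With $y_j=1/(M\pi_j)$ and $c=C/M\to\bar\pi_1$,

$$
\frac{AB-2CD}{M^2}=\sum_j\Big(Ay_j^2-\frac{2cy_j}{X_j}\Big). \tag{8}
$$

The $j$th term is at least $-c^2/(AX_j^2)$, and for $j=1$ this bound tends to $0$. If $\bar\pi_j>0$, the term itself tends to $0$.

Let $K$ be the number of small units with $\bar\pi_j>0$. Their probabilities add up to at least $r$, so $K\ge r$ and $\lim A\ge\bar\pi_1^2+r^2/K$. The lower limit of (8) is therefore at least

$$
-\frac{(2r-K)\bar\pi_1^2}{\bar\pi_1^2+r^2/K}\ \ge\ -\frac{(2r-K)K}{K+r^2}.
$$

For $K>r$ this exceeds $-r/n$. On the other hand, give probability $1$ to the large unit, $1-n/M$ to $r$ small units, and $n/M$ to the rest. For this feasible vector, (8) tends to $-r/n$.

Hence $K=r$, which forces those $r$ limiting probabilities to equal $1$. The first assertion follows by compactness, and the second by permuting the small units. □

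We now show that the base $2$ cannot be improved at any fixed resolution. For $0<\delta<1$, call a family of vectors *$\delta$-separated* if any two of its members $\pi,\pi'$ have a coordinate with

$$
\min(\pi_i,\pi_i')\le(1-\delta)\max(\pi_i,\pi_i').
$$

The local minima in Parts 1 and 2 of Proposition 2 are $\frac34$-separated.

We need bounds valid at every local minimum. Scale the book values so that $1\le X_i\le\rho$, and let $u=\pi_i\le n/N$ be the smallest probability. From $g_i(u)=\lambda\ge0$ we get

$$
\frac{n^2}{N}\le A\le Bu^4+Cu\le Nu^2+n\rho u\le2n\rho u,
\qquad
\lambda+D\le Bu+\frac C{u^2}.
$$

Writing $\mu=1/(2N\rho)$, we conclude that

$$
\pi_j\ge\mu\ \text{ for all }j,\qquad A,\ B,\ C,\ D,\ \lambda+D\in[\mu^3,\mu^{-3}]. \tag{9}
$$

**Proposition 3.** *For any population and any $n<N$, a $\delta$-separated family of local minima of (1) has*

$$
O\big(2^NN^3\delta^{-18}\log^8(2N\rho)\big)
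$$

*members, with an absolute implied constant.*

**Proof.** By (9), the family is finite. Call unit $i$ *irregular* at a local minimum if $\pi_i<1$ and $g_i'(\pi_i)<0$. There are at most three irregular units. Indeed, four of them would support a direction $d\neq0$ with $\sum_id_i=\nabla A\cdot d=\nabla C\cdot d=0$. Along $d$ the first derivative of $F$ would vanish and (3) would be negative.

Put $\eta=\delta^3/7$, and divide the family into classes by recording:

- the interval of a geometric grid of ratio $1+\eta$ containing each of the five quantities in (9);
- the set of irregular units;
- the half-open interval of a geometric grid of ratio $1/(1-\delta)$ containing each irregular probability.

The number of classes is $O(N^3\delta^{-18}\log^8(2N\rho))$. We show that each class has at most $2^N$ members.

Fix a class and a unit $i$ that is not irregular in it. To each member associate the function

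$$
\varphi(u)=\frac{A/u^3+(\lambda+D)+D(X_i-1)}{Bu+C/(X_iu^2)}.
$$

By (4), $\varphi(\pi_i)\ge1$, with equality if $\pi_i<1$. The functions of two members differ everywhere by a factor of at most $(1+\eta)^2<1+\delta^3/3$.

Suppose that three members have $i$th coordinates $u_1,u_2,u_3$ with $u_1\le(1-\delta)u_2$ and $u_2\le(1-\delta)u_3$. Write the function of the second member as

$$
\varphi(tu_2)=\frac{a/t^3+e}{bt+c/t^2},\qquad a,b,c,e>0.
$$

Since $u_2<1$, we have $a+e=b+c$. Since $g_i'(u_2)\ge0$, we have $2c\le b+3a$. The denominator minus the numerator equals $(t-1)h(t)$, where

$$
h(t)=b-c\,\frac{t+1}{t^2}+a\,\frac{t^2+t+1}{t^3}\ \ge\ \frac{t-1}{2t^3}\,\big(bt(2t+1)-a(t+2)\big).
$$

If $b\ge a$, take $t=u_3/u_2>1$. Then

$$
(t-1)h(t)\ge\frac{b(t-1)^3(t+1)}{t^3}\ge bt\delta^3,
$$

and the denominator is at most $3bt$. Thus $\varphi(u_3)\le1-\delta^3/3$. The function of the third member is at least $1$ at $u_3$, a contradiction.

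If $a\ge b$, take $t=u_1/u_2<1$. Then

$$
(t-1)h(t)\le-\frac{a(1-t)^3(1+t)}{t^3}\le-\frac{a\delta^3}{t^3},
$$

and the denominator is at most $3a/t^3$. Thus $\varphi(u_1)\ge1+\delta^3/3$. The function of the first member equals $1$ at $u_1$, again a contradiction.

So no such triple exists. Let $v$ be the least $i$th coordinate in the class. Split the $i$th coordinates into those below $v/(1-\delta)$ and the rest. Two values in the same group then have ratio greater than $1-\delta$.

Irregular coordinates cannot separate two members of a class. Hence any two members lie in different groups for some other unit, and the class has at most $2^N$ members. □

## 3. Computational complexity

We begin with prior constraints on the probabilities. Under any linear constraints, the variance model of [3] remains a convex quadratic program. For (1) the situation is different.

**Proposition 4.** *Fix any sample size $n\ge1$, and let all data be rational.*

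1. *If upper bounds $\pi_i\le c_i$ are added to (1), it is NP-hard to approximate the optimal value within additive error $1$.*
2. *If instead constraints $\sum_{j\in G}\pi_j\ge\tau$ are added for a given family of possibly overlapping groups $G$, it is NP-hard to approximate the optimal value within any constant factor. This holds even with two distinct book values.*

**Proof.** Both reductions use the same construction. Let $a_1,\dots,a_m$ be positive integers with sum $T$, and let $y_1,\dots,y_m\in[1,T]$ be rational. Put

$$
N=n+m,\qquad \tau=\frac1{16NT^2},\qquad M=\tau^{-2}.
$$

Take $n$ large units of book value $M$, and $m$ small units of book values $1/y_j$. For a set $S$ of small units, write $a(S)=\sum_{j\in S}a_j$ and $w(S)=\sum_{j\in S}y_j^2$.

Given $\pi$ feasible for (1), let $S(\pi)$ be the set of small units with $\pi_j\ge\tau/(2m)$. For $i$ large and $j\in S(\pi)$, we have $\pi_i/\pi_j\le2m\tau My_j$. Keeping only these pairs in $F$,

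$$
F(\pi)\ge nM^2(1-2m\tau)^2\,w(S(\pi))\ge nM^2\Big(1-\frac1{4T}\Big)w(S(\pi)). \tag{10}
$$

Conversely, given $S$, define $\pi^S$ as follows. A small unit gets $\tau a_j$ if $j\in S$, and $\tau^2/y_j$ otherwise. These values have a sum $\sigma\le\tau T$, and each large unit gets $1-\sigma/n$. The residuals $|X_i/X_j-\pi_i^S/\pi_j^S|$ are bounded as follows.

- If $i$ is large and $j\in S$, both ratios lie in $[0,My_j]$.
- If $i$ is large and $j$ is a small unit outside $S$, the residual is $My_j\sigma/n\le M\tau T^2$.
- If $i$ and $j$ are small, both ratios lie in $[0,M\tau T^2]$.
- If $j$ is large, both ratios lie in $[0,1]\subset[0,M\tau T^2]$.

Therefore

$$
F(\pi^S)\le nM^2w(S)+N^2M^2\tau^2T^4\le nM^2\Big(w(S)+\frac18\Big). \tag{11}
$$

For Part 1 we use the NP-complete problem Partition [8]: given $a_1,\dots,a_m$ with even sum $T=2h$, decide whether some $S$ has $a(S)=h$. Choose $y_j$ of polynomial length with $a_j\le y_j^2\le a_j+1/(8m)$. Impose the upper bound $\tau a_j$ on small unit $j$, and $1-\tau h/n$ on each large unit. Then $\pi^S$ is feasible whenever $a(S)\ge h$.

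If some $S$ has $a(S)=h$, then by (11) the optimal value is at most $nM^2(h+\frac14)$. Suppose that no such set exists. For any feasible $\pi$,

$$
\tau h\le\sum_{j\text{ small}}\pi_j\le\tau a(S(\pi))+\frac\tau2.
$$

Thus $a(S(\pi))\ge h$, and so $a(S(\pi))\ge h+1$. By (10), $F(\pi)\ge nM^2(h+\frac34)$. The gap $nM^2/2$ exceeds $2$, and Part 1 follows.

For Part 2, let the groups be nonempty sets of small units, and let $k$ be the least size of a set meeting all of them. Computing $k$ is the Set Cover problem, with the roles of sets and elements exchanged. It is NP-hard to approximate within any constant factor [6].

Take $a_j=y_j=1$. If $S$ meets all groups, then $\pi^S$ is feasible. If $\pi$ is feasible, then $S(\pi)$ meets all groups. By (10) and (11), the optimal value lies between $\frac34nM^2k$ and $\frac98nM^2k$. □

We now show that, unless P = NP, the prior constraints cannot be dropped from Proposition 4. The idea is to approximate an optimal solution by one of polynomially many rational formulas in four parameters, and to optimize over each formula.

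We use the following results, see [1, Chapters 11, 13 and 14]. When the total number of real variables is fixed, one can eliminate quantifiers from a first-order formula, decide a sentence, and list all sign vectors realized by a family of integer polynomials. The time needed is polynomial in the length of the formula and in the number, degrees and coefficient lengths of the polynomials.

The next statement combines the fast convergence of Newton's method, as used for root finding in [10], with a geometric subdivision near singular points, in the spirit of [12]. We include a proof, since we need an effective version that allows multiple roots.

**Proposition 5.** *Given integers $1\le d\le4$ and $\beta\ge1$, one can construct, in time polynomial in $\beta$, a list of quotients of integer polynomials in $d$ variables, with degrees polynomial in $\beta$, that has the following property. Let $Q$ be a monic real polynomial of degree $d$ whose complex roots have modulus at most $2^\beta$, and let $\xi$ be a real root of $Q$. Then some quotient in the list is defined at the coefficient vector of $Q$, and its value there is within $2^{-\beta}$ of $\xi$.*

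**Proof.** We use induction on $d$, the case $d=1$ being trivial. For $d\ge2$, one of $Q',Q''$ has odd degree. So there is a real zero $\zeta$ of $Q'Q''$ nearest to $\xi$. By the Gauss–Lucas theorem, the roots of $Q'$ and $Q''$ have modulus at most $2^\beta$, and $\sigma=|\xi-\zeta|\le2^{\beta+1}$.

If $\sigma>0$, then $Q'$ is monotone and of constant sign on $I=(\xi-\sigma,\xi+\sigma)$. Hence $|Q'|\le|Q'(\xi)|$ on one half of $I$. Rescale $I$ to $(-1,1)$ and use the equivalence of norms on polynomials of degree at most $3$. This gives an absolute integer $c\ge1$ such that

$$
|Q''|\le c\,|Q'(\xi)|/\sigma\quad\text{on }I.
$$

If $|x-\xi|\le\sigma/(2c)$, it follows that $|Q'(x)|\ge|Q'(\xi)|/2$. By Taylor's formula, the Newton iterate $x^+=x-Q(x)/Q'(x)$ then satisfies

$$
\frac{c|x^+-\xi|}{\sigma}\le\Big(\frac{c|x-\xi|}{\sigma}\Big)^2. \tag{12}
$$

Let $\beta'=\beta+\lceil\log_2(8c)\rceil$. Apply the induction hypothesis, with $\beta'$, to the monic multiple of $Q'$ and, if $d>2$, to that of $Q''$. Our list consists of all the quotients $R$ so obtained, together with the results of $\lceil\log_2(2\beta+1)\rceil$ symbolic Newton steps started at

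$$
R+j2^k,\qquad j,k\in\mathbb Z,\quad |j|\le8c,\quad |k|\le\beta'.
$$

Some $R$ is within $2^{-\beta}/(8c)$ of $\zeta$. If $\sigma\le2^{-\beta-1}$, this $R$ is already close enough to $\xi$.

Otherwise $|R-\zeta|\le\sigma/(4c)$. Choose $k$ with $\sigma/(8c)<2^k\le\sigma/(4c)$, and $j=\pm\lfloor\sigma2^{-k}\rfloor$ with the sign of $\xi-\zeta$. These lie in the stated ranges, and the starting point is within $\sigma/(2c)$ of $\xi$. By (12), all Newton steps are defined, and the final error is at most $\sigma2^{-2\beta-1}\le2^{-\beta}$.

Each level of the induction multiplies the length of the list by $O(\beta)$. Each of the $O(\log\beta)$ Newton steps multiplies by at most a constant both the degrees and the bit length of the sum of the absolute values of the coefficients. The construction is therefore polynomial. □

We can now describe the algorithm. Let the book values be rational, and scaled and sorted so that $\rho=X_1\ge\dots\ge X_N=1$. Given $0<\varepsilon<1$, put $\theta=2^{-\beta}$, where

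$$
\beta=\lceil\log_2(1/\varepsilon)\rceil+c_0\lceil\log_2(2N\rho)\rceil
$$

and $c_0$ is a sufficiently large absolute integer.

*Step 1: labeling the roots.* Problem (1) has a global minimum, because $F\to\infty$ when a probability tends to $0$. Sorting $\pi$ in nonincreasing order preserves $A$ and $B$. By the rearrangement inequality, it decreases neither $C$ nor $D$. So by (2) there is a global minimum with $\pi_1^*\ge\dots\ge\pi_N^*$.

Let $z^*=(A,C,D,\lambda)/B$, evaluated at $\pi^*$, and define

$$
P(u;x,z)=u^4-(z_3x+z_4)u^3+\frac{z_2}{x}u-z_1 .
$$

By (4), every $\pi_i^*<1$ is a root of $P(\cdot\,;X_i,z^*)$. By (9), these quartics have coefficients of size $(N\rho)^{O(1)}$, so their roots have modulus at most $2^\beta$. Give unit $i$ the label $\ell_i=0$ if $\pi_i^*=1$. Otherwise, give it the label $\ell_i=k$ if $\pi_i^*$ is the $k$th smallest distinct positive root.

For $k=1,\dots,4$, let $U_k(z)$ be the set of those $u>0$ that are the $k$th positive root of $P(\cdot\,;x,z)$ for some $x>0$. These sets are defined by formulas that do not depend on the instance. By quantifier elimination, each is a union of intervals and points whose number is bounded by an absolute constant.

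The sets $U_k(z^*)$ are pairwise disjoint, because $P(u;x,z^*)$ is strictly decreasing in $x>0$ for each $u>0$. Since $\pi^*$ is sorted, the sequence $\ell_1,\dots,\ell_N$ changes value at most $\kappa$ times, for an absolute constant $\kappa$. We enumerate all $N^{O(1)}$ sequences with this property.

*Step 2: listing formulas.* Take the list of Proposition 5 for $d=4$. For each quotient $R$ in it, let $R_i(z)$ be $R$ evaluated at the coefficients of $P(\cdot\,;X_i,z)$. Let $Z(i,k,R)$ be the set of $z\in\mathbb R^4$ such that $R_i(z)$ is defined, $P(\cdot\,;X_i,z)$ has a $k$th positive root, and these two numbers differ by at most $\theta$.

There are polynomially many such sets, and each is defined by a formula with a fixed number of variables. By eliminating quantifiers and listing sign vectors, we find in polynomial time every pattern of membership in these sets that some $z$ realizes.

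For each pattern and each label sequence, define a rational map $\Phi$ from $\mathbb R^4$ to $\mathbb R^N$. If $\ell_i=0$, set $\Phi_i=1$. Otherwise set $\Phi_i=R_i$, for the first $R$ such that the pattern includes $Z(i,\ell_i,R)$. If there is no such $R$, discard the pair.

This produces polynomially many maps. By Proposition 5, the pair formed by the pattern of $z^*$ and the labels of $\pi^*$ is not discarded, and its map satisfies

$$
\|\Phi(z^*)-\pi^*\|_\infty\le\theta. \tag{13}
$$

*Step 3: optimizing each formula.* For each $\Phi$, let $W_\Phi$ be the set of $z$ at which $\Phi$ is defined and

$$
\frac\mu2\le\Phi_i(z)\le1+\theta\ \text{ for all }i,\qquad \Big|\sum_i\Phi_i(z)-n\Big|\le N\theta.
$$

We have $\theta\le\mu/4$. So for the map in (13), the point $z^*$ belongs to $W_\Phi$. On the box $[\mu/4,2]^N$, both $F$ and its gradient are bounded by $(N\rho)^{O(1)}$.

Over a common denominator, $F\circ\Phi$ is a rational function of four variables with polynomial degree and coefficient length. Hence, for rational $t$, we can decide in polynomial time whether some $z\in W_\Phi$ has $F(\Phi(z))\le t$. If $W_\Phi$ is nonempty, bisection gives such a $t$ within $\theta$ of the infimum over $W_\Phi$.

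We then bisect on $\Phi_1(z),\dots,\Phi_N(z)$ in turn, always keeping the constraints already found. This gives a rational vector within $\theta$, coordinatewise, of $\Phi(z)$ for some $z\in W_\Phi$ with $F(\Phi(z))\le t$.

Clip the coordinates of this vector to $[\mu/2,1]$. Their sum then differs from $n$ by at most $4N\theta$. Since $N\mu/2\le n\le N$, we can restore the sum $n$ by moving coordinates in one direction inside $[\mu/2,1]$. The result is a rational feasible vector at $\ell_1$-distance $O(N\theta)$ from $\Phi(z)$.

We return the best vector found over all maps $\Phi$. By (13) and the bound on the gradient, its value is at most $F(\pi^*)+(N\rho)^{O(1)}\theta\le F(\pi^*)+\varepsilon$. We have thus proved our last result.

**Proposition 6.** *Given rational book values, $n<N$ and a rational $\varepsilon\in(0,1)$, one can compute a rational feasible solution of (1) whose value exceeds the global minimum by at most $\varepsilon$. The number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$.*

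## 4. Discussion

The multimodality mentioned in [3] is, at any fixed resolution, essentially as severe as it could be. One large book value is enough to create $2^{N-1}-2$ strict local minima, and the count can be exponential even when $\rho$ stays bounded. These examples do not depend on ties. The minima of Proposition 1 satisfy strict complementarity and the second-order sufficient conditions, so by the implicit function theorem they survive small perturbations of $X$.

Multimodality nevertheless does not make (1) intractable in the sense of complexity theory. Some optimal solution is sorted, and this leaves only polynomially many ways of assigning roots to units. Prior constraints invalidate the sorting argument, and by Proposition 4 the analogue of Proposition 6 then fails unless P = NP.

The closest algorithmic result known to us is that of Vigneron [11], on optimizing sums of algebraic functions of a fixed number of variables. Its running time is polynomial in $1/\varepsilon$, whereas ours, for this particular problem, is polynomial in $\log(1/\varepsilon)$. Our exponent is large, and we do not propose the algorithm for practical use.

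For auditors, Part 3 of Proposition 2 gives a reason to prefer the variance model that has nothing to do with running time. Among units of equal book value, every optimal solution of (1) may inspect half almost surely and the other half almost never.

Two questions remain open. We do not know whether the bound of Proposition 3 has an analogue for strict local minima without the separation assumption. Nor do we know whether the optimal value of (1) can be compared exactly with a given rational number in polynomial time.
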